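\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Complexity of the pseudo-monotone variational inequality problem and an accelerated moving ball method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many evaluations are needed to solve a Lipschitz pseudo-monotone variational inequality on a bounded set $\CC=\{f\le 0\}$, where $f$ is smooth and convex and the cost operator is available only on $\CC$. If $\kappa$ is the condition number of the constraint, the deterministic complexity of reaching natural residual $\eps$ is $\eps^{-2}+\sqrt{\kappa}\,\eps^{-3/2}$. If the cost operator has no zero in $\CC$, it falls to $\eps^{-1}+\sqrt{\kappa/\eps}$. Thus every such pseudo-monotone problem can be solved at essentially the rate known for monotone problems. Both rates are attained by one moving ball method, whose steps are explicit and whose evaluation points are all feasible. The main tool is that proximal regularization, with any parameter, preserves pseudo-monotonicity on a ball whose radius is proportional to the norm of the operator at its centre. Finally, we construct examples that give the lower bounds.
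\end{abstract}

\section{Introduction}
Variational inequalities give a common form to constrained optimization, complementarity and equilibrium problems. Given a closed convex set $\CC\subseteq\R^d$ and an operator $\A:\CC\to\R^d$, the variational inequality problem (VIP) asks for $x\in\CC$ with
\begin{align}\label{vip}
\ip{\A(x)}{y-x}\ge 0\quad\text{for all }y\in\CC .
\end{align}
We write $VI(\CC,\A)$ for its solution set. We are concerned with a pseudo-monotone, $L$-Lipschitz operator and a set $\CC=\{f\le 0\}$ described by a convex function with $L_f$-Lipschitz gradient.

The standard method is the extragradient method of Korpelevich \cite{Kor}. Dang and Lan \cite{DL} proved that, for pseudo-monotone operators, it reaches residual or gap $\eps$ in $O(\eps^{-2})$ iterations. For monotone operators $O(\eps^{-1})$ evaluations suffice; see Nemirovski \cite{Nem} for the weak gap and, for instance, Ji et al.\ \cite{JLZ} for the residual. These methods project onto $\CC$, and each projection is itself a constrained optimization problem.

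Several methods use $f$ and $\nabla f$ in place of the projection. Zhang and Lan \cite{ZL} obtained accelerated rates for convex minimization by linearizing the constraints. Monotone VIPs were treated by Boob et al.\ \cite{BDK}, Zhang et al.\ \cite{ZHM} and Yao et al.\ \cite{YJSY}. Recently, Wu et al.\ \cite{WLO} reached weak gap $\eps$ with $O(\eps^{-1})$ evaluations of $\A$ and $O(\eps^{-1/2})$ evaluations of $\nabla f$. These results need monotonicity, and they evaluate $\A$ outside $\CC$.

The moving balls of Auslender et al.\ \cite{AST} approximate $\CC$ from inside. Zhang et al.\ \cite{ZFH} and Feng et al.\ \cite{FZH} applied them to pseudo-monotone VIPs. Singh and Chandok \cite{SC}, whose paper is our starting point, combined them with a projection-contraction step and a line search. These works study convergence of the iterates. Their purpose is to make the problem cheap to solve, so it is natural to ask how cheap it can be: how many evaluations of $f$, $\nabla f$ and, at feasible points, $\A$ does a pseudo-monotone VIP require?

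To state the answer, let $\hat x$ be a Slater point, let $\CC$ lie in the ball of radius $D$ about $\hat x$, and put
\begin{align}\label{par}
\kappa=\frac{L_fD^2}{|f(\hat x)|},\qquad g=\frac{\min_{x\in\CC}\|\A(x)\|}{LD},\qquad E(x)=\frac1D\Big\|x-P_{\CC}\Big(x-\frac1L\A(x)\Big)\Big\|.
\end{align}
We give a moving ball method that, without knowing $g$, finds $x\in\CC$ with $E(x)\le\eps$ after
\begin{align}\label{main}
O\left(\frac{1}{g+\eps}\Big(\frac1\eps+\sqrt{\frac{\kappa}{\eps}}\Big)\log\frac1\eps\right)
\end{align}
evaluations (Theorem \ref{upper}). Together with the lower bound of Theorem \ref{lower}, this has the following consequences, in which logarithmic factors are ignored.
\begin{enumerate}
\item[(i)] The complexity of the whole class is $\eps^{-2}+\sqrt\kappa\,\eps^{-3/2}$.
\item[(ii)] For fixed $g>0$, the order $\eps^{-1}+\sqrt{\kappa/\eps}$ is sufficient. It is also necessary when $g$ is below an absolute constant.
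\item[(iii)] For $\kappa\ge1/\eps$, the bound \eqref{main} is sharp in all three parameters, for $g$ in the same range.
\end{enumerate}
A solution of \eqref{vip} is either a zero of $\A$ or a boundary point with a positive multiplier \cite{HX}. The condition $g>0$ says only that the first alternative does not occur. To our knowledge, the rate in (ii) is new even if only evaluations of $\A$ are counted.

The obstacle to acceleration is that adding a multiple of the identity can destroy pseudo-monotonicity \cite{TYY}. We show that this cannot happen within distance $\|\A(p)\|/(40L)$ of the centre $p$ of the regularization. The proof makes quantitative the classical fact that the Jacobian of a pseudo-monotone map is positive semidefinite on $\A(x)^\perp$ \cite{KSC,CF}. Our outer loop is an inexact proximal point method \cite{Roc}. The inner loop borrows the linearized constraint of \cite{ZL}, the correction step of Tseng \cite{Tse}, and an energy function of the kind used by Bo\c{t} et al.\ \cite{BCN}. To these it adds an absolute value term that compensates for the lack of monotonicity, and a decreasing margin that keeps the iterates in the moving ball.

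The rest of the paper is arranged as follows. Section 2 collects definitions and known facts. Section 3 contains the algorithm, its convergence and its complexity. Section 4 gives the worst-case examples, and Section 5 lists what remains open.

\section{Preliminaries}
We write $B(x,r)$ for the closed Euclidean ball and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ are absolute. For $a,b,w,u\in\R^d$,
\begin{align}\label{four}
2\ip{a-b}{w-u}=\|a-u\|^2-\|b-u\|^2+\|b-w\|^2-\|a-w\|^2 .
\end{align}

\begin{definition}
An operator $\A:\CC\to\R^d$ is called
\begin{enumerate}
\item[(i)] monotone if $\ip{\A(y)-\A(x)}{y-x}\ge0$ for all $x,y\in\CC$;
\item[(ii)] pseudo-monotone if, for $x,y\in\CC$, the inequality $\ip{\A(x)}{y-x}\ge0$ implies $\ip{\A(y)}{y-x}\ge0$.
\end{enumerate}
\end{definition}
Multiplication by a positive function preserves pseudo-monotonicity.

\begin{lemma}[\cite{FP}]\label{basic}
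Let $U\subseteq\R^d$ be non-empty, closed and convex, with metric projection $P_U$.
\begin{enumerate}
\item[(i)] For $x\in\R^d$ and $u\in U$, we have $\ip{x-P_U(x)}{u-P_U(x)}\le0$ and $\|P_U(x)-u\|\le\|x-u\|$.
\item[(ii)] If $U$ is compact and $T:U\to\R^d$ is continuous, then $VI(U,T)\ne\emptyset$.
\end{enumerate}
\end{lemma}

The moving ball \cite{AST} at $y\in\CC$ is
\begin{align*}
\BB(y)=\Big\{u\in\R^d: f(y)+\ip{\nabla f(y)}{u-y}+\frac{L_f}{2}\|u-y\|^2\le0\Big\}.
\end{align*}
The quadratic function in this definition is an upper bound for $f(u)$. Hence $\BB(y)\subseteq\CC$.

\begin{definition}
A \emph{call} at $u\in\R^d$ returns $f(u)$ and $\nabla f(u)$, and it also returns $\A(u)$ if $u\in\CC$.
\end{definition}

\section{Main Results}
We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $\CC=\{x\in\R^d:f(x)\le0\}$, where $f$ is convex and $\nabla f$ is $L_f$-Lipschitz on $\R^d$.
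\item[(A2)] $\A:\CC\to\R^d$ is pseudo-monotone and $L$-Lipschitz.
\item[(A3)] A point $\hat x$ with $f(\hat x)<0$ is known.
\item[(A4)] $\CC\subseteq B(\hat x,D)$ and $\|\A(\hat x)\|\le LD$.
\end{enumerate}
The last inequality can always be arranged by increasing $L$. By Lemma \ref{basic}, a solution exists. We replace $f$ and $\A$ by $f(\hat x+Dx)/|f(\hat x)|$ and $\A(\hat x+Dx)/(LD)$, which does not change the quantities in \eqref{par}. From now on, therefore,
\begin{align}\label{norm}
f(0)=-1,\qquad L_f=\kappa,\qquad L=1,\qquad \CC\subseteq B(0,1),\qquad \|\A(0)\|\le1 .
\end{align}
In particular, $g\le 1$ and $g\le\|\A\|\le2$ on $\CC$. Throughout, $\beta=10^{-3}$.

\begin{center}
\begin{tabular}{c}\hline
\textbf{Algorithm 3.1: Accelerated moving ball algorithm}\\ \hline
\end{tabular}
\end{center}
\noindent\textbf{Initialization:} Set $p_1=0$, $\rho_1=\|\A(0)\|$ and $n=1$.

\noindent\textbf{Step 1:} Write $p=p_n$, $\rho=\rho_n$ and $m=\|\A(p)\|$. If $m=0$, stop. Otherwise put
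\begin{gather*}
R=\beta m,\qquad \lambda=R/\rho,\qquad \eta=\beta^3\rho^2,\qquad T(x)=\lambda\A(x)+x-p,\\
\Lambda=1+\lambda,\quad \Gamma=2\Lambda m,\quad \theta=\frac{\beta}{\Lambda+\sqrt{\kappa\Gamma}},\quad
e_k=9R^2\Big(1-\frac{\theta}{20}\Big)^k,\quad \sigma_k=\frac{\beta e_k}{\Gamma}.
\end{gather*}
\textbf{Step 2:} Set $x_0=z_0=(1-\sigma_0)p$. For $k=0,1,\dots$, as long as $4e_k>\eta^2$, compute
\begin{align}
y_k&=(1-\theta)x_k+\theta z_k,\notag\\
H_k&=\{u: f(y_k)+\ip{\nabla f(y_k)}{u-y_k}\le-\sigma_k\},\notag\\
w_k&=\arg\min_{w\in H_k}\Big\{\tfrac12\|w-z_k\|^2+\ip{T(y_k)-(1-\theta)T(x_k)}{w}+\tfrac\theta2|\ip{T(x_k)}{w-x_k}|\Big\},\label{sub}\\
x_{k+1}&=(1-\theta)x_k+\theta w_k,\notag\\
z_{k+1}&=P_{H_k}\big(w_k+T(y_k)-T(x_{k+1})\big).\notag
\end{align}
Let $p_{n+1}=x_k$, where $k$ is the first index with $4e_k\le\eta^2$.

\noindent\textbf{Step 3:} If $\|p_{n+1}-p_n\|\le R/4$, call iteration $n$ \emph{short} and set $\rho_{n+1}=\rho_n/2$. Otherwise call it \emph{long} and set $\rho_{n+1}=\|\A(p_{n+1})\|$. Increase $n$ by one and return to \textbf{Step 1}.

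\medskip
We write $m_n,R_n,\lambda_n,\eta_n$ when the iteration has to be specified.

\begin{rmrk}
\begin{enumerate}
\item[(a)] The point $w_k$ is explicit. Put $b=z_k-T(y_k)+(1-\theta)T(x_k)$. According to the sign of $\ip{T(x_k)}{w_k-x_k}$, it is one of the two points $P_{H_k}(b\pm\frac\theta2T(x_k))$, or the projection of $b$ onto $\{w\in H_k:\ip{T(x_k)}{w-x_k}=0\}$. One takes the candidate with the least value in \eqref{sub}. An inner step thus costs two calls and $O(d)$ arithmetic operations.
\item[(b)] A solution need not belong to a moving ball, so it cannot be used as a test point for a projection onto that ball. For this reason the auxiliary points $w_k,z_k$ are projected onto half-spaces. Nothing is evaluated at these points. Lemma \ref{inner} shows that the evaluation points $x_{k+1},y_{k+1}$ lie in $\BB(y_k)$.
\end{enumerate}
\end{rmrk}

We begin the analysis by measuring how far $\A$ can be from monotone.

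\begin{lemma}\label{defect}
Let $x,y\in\CC$ and $v=y-x$, with $\|v\|<\|\A(x)\|/10$. Then
\begin{align*}
\ip{\A(y)-\A(x)}{v}\ge-\frac{3\|v\|}{\|\A(x)\|}\,|\ip{\A(x)}{v}| .
\end{align*}
\end{lemma}
\begin{proof}
The interior of $\CC$ is dense in $\CC$, so we may assume that $x$ and $y$ are interior points. The function $\phi(s)=\ip{\A(x+sv)}{v}$ is Lipschitz on $[0,1]$. Fix $s\in[0,1)$ and put $z=x+sv$, so that $\|\A(z)\|\ge\frac9{10}\|\A(x)\|$. Let $v'$ be the component of $v$ orthogonal to $\A(z)$. Then $\|v-v'\|=|\phi(s)|/\|\A(z)\|$.

For small $h>0$ we have $z+hv'\in\CC$. Since $\ip{\A(z)}{v'}=0$, pseudo-monotonicity gives $\ip{\A(z+hv')-\A(z)}{v'}\ge0$. Hence
\begin{align*}
\phi(s+h)-\phi(s)&\ge\ip{\A(z+hv)-\A(z)}{v-v'}+\ip{\A(z+hv)-\A(z+hv')}{v'}\\
&\ge-2h\|v\|\,\|v-v'\|.
\end{align*}
Thus $\phi'\ge-c|\phi|$ almost everywhere, where $c=20\|v\|/(9\|\A(x)\|)\le2/9$. The function $\psi=(\phi(0)-\phi)_+$ then satisfies $\psi(0)=0$ and $\psi'\le c(|\phi(0)|+\psi)$ almost everywhere. Gronwall's inequality yields $\psi(1)\le(\exp(c)-1)|\phi(0)|\le\frac54c|\phi(0)|$, which proves the claim.
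\end{proof}

In the next lemma, the set $U$ does not depend on $\lambda$.

\begin{lemma}\label{reg}
Let $p\in\CC$, $m=\|\A(p)\|>0$ and $\lambda>0$. Put $T(x)=\lambda\A(x)+x-p$ and $U=\CC\cap B(p,m/40)$. For $x,y\in U$ and $v=y-x$,
\begin{align}\label{key}
\ip{T(y)-T(x)}{v}\ge\frac12\|v\|^2-\frac{4\|v\|}{m}|\ip{T(x)}{v}| .
\end{align}
Consequently, $T$ is pseudo-monotone on $U$, and every $q\in VI(U,T)$ satisfies
\begin{align}\label{minty}
\ip{T(x)}{x-q}\ge\tfrac12\|x-q\|^2\quad\text{for all }x\in U.
\end{align}
\end{lemma}
\begin{proof}
We have $\|\A(x)\|\ge39m/40$ and $\|v\|\le m/20$. By Lemma \ref{defect},
\begin{align*}
\ip{T(y)-T(x)}{v}\ge\|v\|^2-\frac{4\|v\|}{m}|\ip{\lambda\A(x)}{v}|\ge\|v\|^2-\frac{4\|v\|}{m}\Big(|\ip{T(x)}{v}|+\frac{m}{40}\|v\|\Big),
\end{align*}
which gives \eqref{key}. As $4\|v\|/m\le1$, the inequality $\ip{T(x)}{v}\ge0$ implies $\ip{T(y)}{v}\ge\frac12\|v\|^2$. The other assertions follow.
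\end{proof}

We call a pair $(p,\rho)$ \emph{admissible} if $p\in\CC$, $0<\rho\le\|\A(p)\|$ and
\begin{align}\label{adm}
\ip{\A(p)}{p-u}\le\rho\|p-u\|+\beta\rho^2\quad\text{for all }u\in\CC .
\end{align}

\begin{lemma}\label{inner}
Let $(p,\rho)=(p_n,\rho_n)$ be admissible. Then Step 2 is well defined, $x_0=y_0\in\CC$, and $x_{k+1},y_{k+1}\in\BB(y_k)$ for every $k$. Moreover, there is $q\in VI(\CC,T)$ with
\begin{align*}
\|q-p\|\le3R\quad\text{and}\quad\|p_{n+1}-q\|\le\eta .
\end{align*}
The iteration makes $O\big(m(\rho^{-1}+\sqrt{\kappa/\rho})\log(4/\rho)\big)$ calls.
\end{lemma}
\begin{proof}
Let $U=\CC\cap B(p,25R)$, which is the set in Lemma \ref{reg}, and take $q\in VI(U,T)$. By \eqref{minty}, \eqref{adm} and $\lambda\beta\rho^2\le R^2$,
\begin{align}\label{start}
\tfrac12\|p-q\|^2\le\ip{T(p)}{p-q}\le R\|p-q\|+R^2 .
\end{align}
So $\|p-q\|\le3R$. Thus $U$ and $\CC$ coincide near $q$, and $q\in VI(\CC,T)$ by convexity.

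The operator $T$ is $\Lambda$-Lipschitz, and $\|T\|\le\Gamma$ on $U$. The choice of parameters gives
\begin{align}\label{small}
\theta\le\Lambda\theta\le\beta,\qquad \kappa\theta^2e_k\le\beta\sigma_k,\qquad \sqrt{e_k}\le3R,\qquad \sigma_k\le\Lambda\sigma_k\le\beta R,\qquad \Gamma\ge2000R .
\end{align}
Put $u_k=(1-\sigma_k)q$. By convexity $f(u_k)\le-\sigma_k$, so $u_k\in H_k$. Also $\|u_k-q\|\le\sigma_k$, and hence $\CC\cap B(u_k,5\sqrt{e_k})\subseteq U$. From \eqref{minty} and $\Gamma\sigma_k=\beta e_k$, we obtain
\begin{align}\label{coer}
\ip{T(x)}{x-u_k}\ge\tfrac12\|x-q\|^2-\Gamma\sigma_k\ge\tfrac14\|x-u_k\|^2-2\beta e_k\qquad(x\in U).
\end{align}
Define
\begin{align*}
\Phi_k=\tfrac12\|z_k-u_k\|^2+\ip{T(x_k)}{x_k-u_k}.
\end{align*}
We prove by induction that
\begin{align}\label{ind}
x_k\in U,\qquad y_k\in\CC,\qquad \Phi_k\le e_k,\qquad f(x_k)+\sigma_k\le2\kappa\theta^2(e_k-\Phi_k).
\end{align}
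For $k=0$ we have $y_0=z_0=x_0$, $f(x_0)\le-\sigma_0$, $\|x_0-p\|\le\sigma_0$ and $x_0-u_0=(1-\sigma_0)(p-q)$. By \eqref{start}, $\Phi_0\le\frac92R^2+4R^2+3R\Lambda\sigma_0\le e_0$. So \eqref{ind} holds.

Assume \eqref{ind} for some $k$. We omit the index $k$ and use the subscript $+$ for $k+1$. By \eqref{coer} and \eqref{small},
\begin{align}\label{bounds}
\Phi\ge-2\beta e,\qquad \|z-u\|\le2\sqrt e,\qquad \|x-u\|\le3\sqrt e,\qquad f(x)\le-\sigma/2 .
\end{align}
For the moment, let $w$ minimize the function in \eqref{sub} over the smaller set $H\cap B(z,3\sqrt e)$, which contains $u$, and define $x_+,z_+,y_+$ from this $w$. We shall see that the additional constraint is inactive. Put
\begin{align*}
\Delta=\|w-z\|,\qquad v=w-x,\qquad V=\ip{T(x)}{x-u}.
\end{align*}
Then $\|w-u\|\le5\sqrt e$ and $\|v\|\le8\sqrt e\le m/8$.

\emph{Feasibility of $x_+$.} Let $l$ be the linearization of $f$ at $y$. We have $l(x)\le f(x)$, $l(w)\le-\sigma$ and $x_+-y=\theta(w-z)$. Hence
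\begin{align}\label{feas}
f(x_+)\le l(x_+)+\frac\kappa2\|x_+-y\|^2\le(1-\theta)f(x)-\theta\sigma+\frac\kappa2\theta^2\Delta^2\le-\frac\sigma2+\frac92\beta\sigma<0 .
\end{align}
So $x_+\in\BB(y)$. Since $\|x_+-u\|\le5\sqrt e$, also $x_+\in U$.

\emph{Decrease of the energy.} By optimality of $w$, there is $s\in[-1,1]$ with $s\ip{T(x)}{v}=|\ip{T(x)}{v}|$ such that, for $\omega=1-\theta-s\theta/2$,
\begin{align*}
\ip{w-z+T(y)-\omega T(x)}{w-u}\le0 .
\end{align*}
With $\tilde z=w+T(y)-T(x_+)$, this reads
\begin{align}\label{opt}
\ip{\tilde z-z}{w-u}+\ip{T(x_+)-\omega T(x)}{w-u}\le0 .
\end{align}
We have $\|\tilde z-w\|\le\Lambda\theta\Delta\le\beta\Delta$ and $\|z_+-u\|\le\|\tilde z-u\|$. By \eqref{four}, the first term of \eqref{opt} is at least
\begin{align*}
\tfrac12\|z_+-u\|^2-\tfrac12\|z-u\|^2+\tfrac13\Delta^2 .
\end{align*}
Since $w-x_+=(1-\theta)v$, the second term equals
\begin{align*}
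\ip{T(x_+)}{x_+-u}-\omega V+\Big[(1-\theta)\ip{T(x_+)-T(x)}{v}+\frac\theta2|\ip{T(x)}{v}|\Big].
\end{align*}
Apply \eqref{key} to $x$ and $x_+=x+\theta v$, and divide by $\theta$. As $\|v\|\le m/8$, we get
\begin{align*}
\ip{T(x_+)-T(x)}{v}\ge\frac\theta2\|v\|^2-\frac\theta2|\ip{T(x)}{v}| .
\end{align*}
So the bracket is at least $\frac\theta4\|v\|^2$. Writing $\Psi=\frac12\|z_+-u\|^2+\ip{T(x_+)}{x_+-u}$, we conclude that
\begin{align}\label{psi}
\Psi\le\Phi-(1-\omega)V-\tfrac13\Delta^2-\tfrac\theta4\|v\|^2 .
\end{align}
Since $1-\omega\in[\theta/2,3\theta/2]$ and $V\ge-2\beta e$, we have $(1-\omega)V\ge\frac\theta2V-2\theta\beta e$. Also, by \eqref{coer},
\begin{align*}
\Phi\le V+\tfrac32\big(\Delta^2+\|v\|^2+\|x-u\|^2\big)\le7V+\tfrac32\big(\Delta^2+\|v\|^2\big)+12\beta e .
\end{align*}
Using these two inequalities in \eqref{psi}, we obtain
\begin{align*}
\Psi\le\Big(1-\frac\theta{14}\Big)\Phi+3\theta\beta e-\frac14\Delta^2 .
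\end{align*}
In particular $\Psi\le e$, so \eqref{coer} gives $\|z_+-u\|\le2\sqrt e$ and $\|x_+-u\|\le3\sqrt e$. As $\|u_+-u\|\le\theta\sigma/20$, it follows that
\begin{align*}
\Phi_+-\Psi\le(2\sqrt e+\sigma+\Gamma)\,\theta\sigma/20\le\theta\beta e .
\end{align*}
Since $\frac1{14}-\frac1{20}>4\beta$, we arrive at
\begin{align}\label{rec}
e_+-\Phi_+\ge\Big(1-\frac\theta{14}\Big)(e-\Phi)+\frac14\Delta^2 .
\end{align}

\emph{End of the induction.} By \eqref{rec}, $\Phi_+\le e_+$. By \eqref{coer}, $\Phi_+\ge-2\beta e_+$, so \eqref{rec} also gives $\Delta^2\le4(1+2\beta)e<9e$. The additional constraint is therefore inactive, and $w=w_k$ by convexity. Next, \eqref{feas}, \eqref{ind} and \eqref{rec} give
\begin{align*}
f(x_+)+\sigma_+\le(1-\theta)(f(x)+\sigma)+\frac\kappa2\theta^2\Delta^2\le2\kappa\theta^2(e_+-\Phi_+).
\end{align*}
Finally, $y_+$ is a convex combination of $x,w,z_+$, so $l(y_+)\le-\sigma/2$. Moreover, $\|y_+-y\|\le\theta\Delta+\theta\|z_+-x_+\|\le8\theta\sqrt e$. Thus $\frac\kappa2\|y_+-y\|^2\le32\beta\sigma<\sigma/2$, and $y_+\in\BB(y)$. This proves \eqref{ind} for $k+1$.

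At the last index $k$, \eqref{minty} gives $\frac12\|x_k-q\|^2\le\Phi_k+\Gamma\sigma_k\le2e_k\le\frac12\eta^2$. This index is at most $1+20\theta^{-1}\log(36R^2/\eta^2)=O(\theta^{-1}\log(4/\rho))$. Since $\Lambda\le2m/\rho$, we have $\theta^{-1}\le2\beta^{-1}m(\rho^{-1}+\sqrt{\kappa/\rho})$, and the bound on the number of calls follows.
\end{proof}

Let $q_n$ be the point $q$ of Lemma \ref{inner} in iteration $n$, and let $\mathcal L$ be the set of long iterations.

\begin{lemma}\label{outer}
Every pair $(p_n,\rho_n)$ with $m_n>0$ is admissible. For each $x^*\in VI(\CC,\A)$,
\begin{align}\label{fejer}
\|p_{n+1}-x^*\|^2\le\|p_n-x^*\|^2-\|p_n-q_n\|^2+4\eta_n .
\end{align}
Moreover, $\sum_{n\in\mathcal L}m_n^2\le100\beta^{-2}$ and $\sum_n\rho_n^2<\infty$.
\end{lemma}
\begin{proof}
If $\rho_n=m_n$, then \eqref{adm} follows from the Cauchy--Schwarz inequality. This covers $n=1$ and every index that follows a long iteration. Suppose that $(p_n,\rho_n)$ is admissible and iteration $n$ is short. Since $\eta_n\le2\beta^2R_n$, we have $\|p_n-q_n\|\le R_n/2$. As $q_n\in VI(\CC,T)$,
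\begin{align}\label{prox}
\lambda_n\ip{\A(q_n)}{q_n-u}\le\ip{p_n-q_n}{q_n-u}\qquad(u\in\CC).
\end{align}
Hence $\ip{\A(q_n)}{q_n-u}\le\frac12\rho_n\|q_n-u\|$. Replacing $q_n$ by $p_{n+1}$ changes the left side by at most $4\eta_n$ and the right side by at most $\eta_n$. Since $5\eta_n\le\beta\rho_{n+1}^2$, we obtain \eqref{adm} for $(p_{n+1},\rho_{n+1})$. Also $m_{n+1}\ge(1-\beta/4)m_n\ge\rho_{n+1}$. This proves admissibility.

Inequality \eqref{prox} holds in every iteration. For $u=x^*$, its left side is non-negative by pseudo-monotonicity. Therefore $\|q_n-x^*\|^2\le\|p_n-x^*\|^2-\|p_n-q_n\|^2$. This gives \eqref{fejer}, because $\CC$ has diameter at most $2$.

For $n\in\mathcal L$ we have $\|p_n-q_n\|\ge R_n/5$ and $\rho_{n+1}=m_{n+1}\le(1+4\beta)m_n$. Let $S_N$ be the sum of $m_n^2$ over the long iterations $n\le N$. Since short iterations halve $\rho_n$,
\begin{align*}
\sum_{n\le N}\rho_n^2\le\frac43\big(\rho_1^2+(1+4\beta)^2S_N\big)\le2+2S_N .
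\end{align*}
Summing \eqref{fejer} now gives $\frac{\beta^2}{25}S_N\le1+8\beta^3(1+S_N)$. As $8\beta\le\frac1{50}$, we get $S_N\le100\beta^{-2}$, and both claims follow.
\end{proof}

\begin{theorem}\label{upper}
Assume (A1)--(A4), normalized as in \eqref{norm}. Algorithm 3.1 makes all its calls at points of $\CC$, and it has the following properties.
\begin{enumerate}
\item[(i)] It stops at a solution of the VIP, or $\{p_n\}$ converges to a solution.
\item[(ii)] Let $0<\eps\le1/2$, and let $N$ be the first index with $\rho_N\le\eps/3$. Then
\begin{align*}
E(p_N)\le\eps\quad\text{and}\quad\max_{u\in\CC}\ip{\A(p_N)}{p_N-u}\le\eps,
\end{align*}
and $p_N$ is obtained with
\begin{align*}
O\left(\frac{1}{g+\eps}\Big(\frac1\eps+\sqrt{\frac{\kappa}{\eps}}\Big)\log\frac1\eps\right)
\end{align*}
calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility follows from Lemmas \ref{inner} and \ref{outer}.

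(i) If the algorithm stops at $p_n$, then $\A(p_n)=0$ and $\rho_n=0$. Otherwise, Lemma \ref{outer} gives $\rho_n\to0$ and $\sum\eta_n<\infty$. Let $x^*$ be a cluster point of $\{p_n\}$. By \eqref{adm}, it is a solution. By \eqref{fejer}, $\|p_n-x^*\|$ converges, and its limit must be $0$.

(ii) Let $\bar p=P_\CC(p_N-\A(p_N))$. By Lemma \ref{basic} and \eqref{adm},
\begin{align*}
E(p_N)^2\le\ip{\A(p_N)}{p_N-\bar p}\le\rho_NE(p_N)+\beta\rho_N^2 .
\end{align*}
So $E(p_N)\le2\rho_N$. By \eqref{adm} again, the maximum in (ii) is at most $3\rho_N$.

Put $c_n=m_n(\rho_n^{-1}+\sqrt{\kappa/\rho_n})$ and $J=\eps^{-1}+\sqrt{\kappa/\eps}$. For $n<N$, iteration $n$ makes $O(c_n\log(1/\eps))$ calls, and $c_n\le3Jm_n$. If iteration $n$ is short, then $c_{n+1}\ge\sqrt2(1-\beta/4)c_n\ge\frac43c_n$. Cut $\{1,\dots,N-1\}$ after every long iteration. The sum of $c_n$ over each piece is at most four times its last term. Also, $m_n\ge\max\{g,\eps/3\}\ge(g+\eps)/4$ for $n<N$. Hence
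\begin{align*}
\sum_{n<N}c_n\le12J\Big(2+\sum_{n\in\mathcal L,\,n<N}m_n\Big)\le12J\Big(2+\frac4{g+\eps}\sum_{n\in\mathcal L}m_n^2\Big)=O\Big(\frac{J}{g+\eps}\Big),
\end{align*}
by Lemma \ref{outer} and $g+\eps\le2$.
\end{proof}

\begin{rmrk}
The improvement from $\eps^{-2}$ to $\eps^{-1}$ does not depend on smoothness of the boundary. Let $\CC\subseteq B(0,1)$ be any known compact convex set with non-empty interior that contains $0$. Take $H_k=\CC$, $\sigma_k=0$ and $\kappa=0$ in Algorithm 3.1, so that \eqref{sub} becomes a convex problem over $\CC$. Feasibility is then automatic. The estimates involving $f$ can be omitted, and the others remain valid with $u_k=q$. Thus $O\big((g+\eps)^{-1}\eps^{-1}\log(1/\eps)\big)$ evaluations of $\A$ suffice.
\end{rmrk}

\section{Worst-Case Examples}
Let $\mathcal P(\kappa,g)$ be the class of problems, in all dimensions, that satisfy (A1), (A2), \eqref{norm} and $\|\A\|\ge g$ on $\CC$. Let $\mathcal N(\eps,\kappa,g)$ be the least number of calls with which a deterministic method finds $x\in\CC$ with $E(x)\le\eps$ for every problem of this class. The method may evaluate $f$ and $\nabla f$ outside $\CC$, and no restriction is placed on its steps.

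\begin{theorem}\label{lower}
There are absolute constants $c,c_0>0$ such that, for $\kappa\ge200$, $0\le g\le c_0$ and $0<\eps\le c_0$,
\begin{align*}
\mathcal N(\eps,\kappa,g)\ge\frac c\eps+\frac{c}{\log^4\frac1{g+\eps}}\left(\frac1{(g+\eps)^2}+\frac1{g+\eps}\sqrt{\frac\kappa\eps}\right).
\end{align*}
\end{theorem}

Statements (i)--(iii) of the introduction follow by comparing this with Theorem \ref{upper}. The proof uses the resisting oracle of Nemirovski and Yudin \cite{NY}, in the form given by Carmon et al.\ \cite{CDHS}. Its main part is Example \ref{ex3}, which inserts a copy of Nesterov's quadratic chain \cite{Nes}, carried by the constraint, after each link of a pseudo-monotone chain.

Throughout this section,
\begin{align*}
G=g+360\eps,\qquad \ell=\log(1/G),\qquad M=\lfloor10^{-8}G^{-2}\ell^{-4}\rfloor-1 .
\end{align*}
We take $c_0$ so small that $\ell\ge10$ and $M\ge1$. Then $\eps<10^{-6}$ and $M+1\le e^{2\ell}$.

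\begin{lemma}\label{resist}
Suppose that each orthonormal family $b_0,\dots,b_N$ in $\R^{2N+1}$ defines a problem in $\mathcal P(\kappa,g)$, with the following properties.
\begin{enumerate}
\item[(a)] If $1\le l\le N$ and $\ip{b_j}{u}=0$ for all $j\ge l$, then the result of a call at $u$ is determined by $u$ and $b_0,\dots,b_l$.
\item[(b)] If $u\in\CC$ and $\ip{b_N}{u}=0$, then $E(u)>\eps$.
\end{enumerate}
Then $\mathcal N(\eps,\kappa,g)\ge N$.
\end{lemma}
\begin{proof}
Suppose that a method makes calls at $u_1,\dots,u_{N-1}$ and returns $u_N$. Fix a unit vector $b_0$. When $u_l$ is announced, choose a unit vector $b_l$ orthogonal to $b_0,\dots,b_{l-1},u_1,\dots,u_l$. All later vectors $b_j$ will also be orthogonal to $u_l$. So, by (a), the call can be answered at once, in agreement with the final problem. At the end $\ip{b_N}{u_N}=0$, and the method fails by (b).
\end{proof}

To verify (b), we use the following consequence of Lemma \ref{basic}. If $E(u)\le\eps$, then $\bar u=P_\CC(u-\A(u))$ satisfies
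\begin{align}\label{test}
\|u-\bar u\|\le\eps\quad\text{and}\quad\ip{\A(u)}{u'-\bar u}\ge-\eps\|u'-\bar u\|\ge-2\eps\quad\text{for all }u'\in\CC .
\end{align}
All our constraints have the form
\begin{align*}
f(u)=\frac\kappa{16}Q(u)+\frac\kappa4\Big(\|u\|-\frac34\Big)_+^2-2t(u),\qquad t(u)=\frac12+\ip{b_0}{u},
\end{align*}
where $Q$ is a quadratic form in the coordinates $\ip{b_1}{u},\dots,\ip{b_N}{u}$ with $0\le Q(u)\le4\|u\|^2$. Then $f$ is convex, $\nabla f$ is $\kappa$-Lipschitz and $f(0)=-1$. For $\|u\|\ge1$ we have $f(u)\ge(\kappa/64-3)\|u\|^2>0$, so $\CC\subseteq B(0,1)$. Every $u\in\CC$ satisfies
\begin{align}\label{in}
t(u)\ge0,\qquad Q(u)\le32t(u)/\kappa,\qquad \|u\|\le\tfrac34+\sqrt{8t(u)/\kappa}.
\end{align}
In the other direction,
\begin{align}\label{floor}
-\tfrac12b_0+w\in\CC\quad\text{whenever}\quad\ip{b_0}{w}=0,\quad Q(w)=0,\quad\|w\|\le\sqrt5/4 .
\end{align}
At these points $t=0$. When $Q=0$, property (a) has to be checked only for $\A$.

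\begin{example}\label{ex1}
This is a standard monotone chain. Let $Q=0$, $N=\lfloor1/(100\eps)\rfloor$ and $x_j=\ip{b_j}{u}$ for $1\le j\le N$. Let $x_0$ denote the constant $1/(4\sqrt N)$, and put
\begin{align*}
\A(u)=Gb_0+\sum_{j=1}^NF_jb_j,\qquad F_j=\tfrac12(x_j-x_{j-1}).
\end{align*}
The operator is monotone and $1$-Lipschitz, $\|\A\|\ge G$, $\|\A(0)\|\le1$, and (a) holds. The map $F$ vanishes at $x^*=(x_0,\dots,x_0)$, which has norm $1/4$. Hence $\ip{F}{x^*-x}\le0$.

Suppose that $u\in\CC$, $x_N=0$ and $E(u)\le\eps$. Then $\sum_jF_j=-x_0/2$, so $\|F\|\ge1/(8N)$. By \eqref{floor}, the point $u'=-\frac12b_0+\sum_j\big(x_j^*-F_j/(4\|F\|)\big)b_j$ is feasible, and
\begin{align*}
\ip{\A(u)}{u'-\bar u}\le\big(\eps-\tfrac14\big)\|F\|\le-\frac1{40N}<-2\eps .
\end{align*}
This contradicts \eqref{test}. Thus $\mathcal N\ge\lfloor1/(100\eps)\rfloor$.
\end{example}

The other two examples use a pseudo-monotone field of unit vectors. For $a=(a_0,\dots,a_M)\in\R^{M+1}$, put $S_{-1}=0$, $S_M=1$ and
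\begin{align*}
S_i=\min\{1,e^{a_0}+\dots+e^{a_i}\}\quad(0\le i<M),\qquad \pi_i(a)=S_i-S_{i-1},\qquad \nu(a)=\frac{\pi(a)}{\|\pi(a)\|}.
\end{align*}
Then $\pi(a)$ is a probability vector, so $0\le\nu_i\le\sqrt{M+1}\,\pi_i$.

\begin{lemma}\label{field}
\begin{enumerate}
\item[(i)] The map $\nu$ is pseudo-monotone and $2$-Lipschitz, and $\log\nu_0$ is $3$-Lipschitz.
\item[(ii)] If $a_i\ge0$, then $\nu_j(a)=0$ for all $j>i$.
\item[(iii)] If $a_M\ge0$, then $\sum_i\nu_i(a)(2-a_i)_+\le3\cdot10^{-4}/(G\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $j$ be the first index with $S_j=1$. Then $\pi_i=e^{a_i}$ for $i<j$, $\pi_j=1-\sum_{i<j}e^{a_i}$, and $\pi_i=0$ for $i>j$. The map $\pi$ is locally Lipschitz, and at almost every $a$ its derivative satisfies
\begin{align*}
\|\pi'(a)h\|^2=\sum_{i<j}\pi_i^2h_i^2+\Big(\sum_{i<j}\pi_ih_i\Big)^2\le2\|\pi\|^2\|h\|^2 .
\end{align*}
So $\nu$ and $\log\|\pi\|$ are $\sqrt2$-Lipschitz. Since $\log\nu_0=\min\{a_0,0\}-\log\|\pi\|$, both Lipschitz claims follow.

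Put $\mu_i(a)=\pi_i(a)e^{-a_i}$. Then $\mu(a)=(1,\dots,1,\mu_j,0,\dots,0)$, where $\mu_j>0$, and $\mu_j\le1$ unless $j=M$. Any two such vectors are comparable in the coordinatewise order. Suppose that $\ip{\pi(a)}{a'-a}\ge0$. Using $e^s\ge1+s$, we get
\begin{align*}
\sum_i\mu_i(a)e^{a_i'}=\sum_i\pi_i(a)e^{a_i'-a_i}\ge1=\sum_i\mu_i(a')e^{a_i'}.
\end{align*}
By comparability, $\mu(a')\le\mu(a)$. Therefore
\begin{align*}
1+\ip{\pi(a')}{a-a'}\le\sum_i\mu_i(a')e^{a_i}\le\sum_i\mu_i(a)e^{a_i}=1 .
\end{align*}
Thus $\pi$ is pseudo-monotone, and so is $\nu$.

(ii) In this case $S_i=1$.

(iii) Here $\pi_i\le e^{a_i}$ for all $i$, so $(2-a_i)_+\le2-\log\pi_i$ whenever $\pi_i>0$. The entropy of $\pi$ is at most $\log(M+1)\le2\ell$. Hence the sum is at most $\sqrt{M+1}\,(2+2\ell)\le3\cdot10^{-4}/(G\ell)$.
\end{proof}

\begin{example}\label{ex2}
Let $Q=0$, $N=M+1$ and $a_i=\ip{b_{i+1}}{u}/(2G)$ for $0\le i\le M$. Put
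\begin{align*}
\A(u)=G\sum_{i=0}^M\nu_i(a)b_{i+1}.
\end{align*}
Then $\|\A\|=G$. By Lemma \ref{field}, the problem lies in $\mathcal P(\kappa,g)$ and satisfies (a). Suppose that $u\in\CC$, $a_M=0$ and $E(u)\le\eps$. The point $u'=-\A(u)/(2G)$ has $f(u')=-1$, and Lemma \ref{field}(iii) gives
\begin{align*}
\ip{\A(u)}{u'-\bar u}\le G\big(-\tfrac12+\eps-2G\ip{\nu(a)}{a}\big)\le-G/4<-2\eps .
\end{align*}
This contradicts \eqref{test}. Thus $\mathcal N\ge M+1$.
\end{example}

Next we modify $\nu$ so that it acts only in a thin layer near the face $t=0$ of $\CC$.

\begin{lemma}\label{lift}
There is a $100\ell$-Lipschitz map $F:\R^M\times[0,\infty)\to\R^M$ with $\|F\|\le1$ and the following properties.
\begin{enumerate}
\item[(i)] $F(x,\tau)=0$ if $\tau\ge1/4$. If $x_i\ge-1$, then $F_j(x,\tau)=0$ for all $j>i$.
\item[(ii)] If $\tau\le1/8$ and $x_M\ge-1$, then $\|F(x,\tau)\|\ge1/2$ and $-\ip{F(x,\tau)}{x}\le3\cdot10^{-4}/(G\ell)$.
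\item[(iii)] The map $(x,\tau)\mapsto(F(x,\tau),1)$ is pseudo-monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
For $X=(x,\tau)$, put
\begin{align*}
h=(\tfrac14-\tau)_+,\qquad \zeta=\big(4\ell(4\tau-1),\,x_1+2,\dots,x_M+2\big).
\end{align*}
Since $h\nu$ is $\frac12$-Lipschitz, the equation $a+h\nu(a)=\zeta$ has a unique solution $a$. For two points $X,X'$, with primes marking the quantities that belong to $X'$,
\begin{align*}
\|a'-a\|\le2\big(\|\zeta'-\zeta\|+|h'-h|\big)\le2(16\ell+1)\|X'-X\| .
\end{align*}
Define
\begin{align*}
F_i(X)=\frac{\nu_i(a)}{1+16\ell\nu_0(a)},\qquad1\le i\le M .
\end{align*}
The factor $1/(1+16\ell\nu_0)$ is a $\frac14$-Lipschitz function of $\log\nu_0$. So $F$ is $3$-Lipschitz in $a$, and hence $100\ell$-Lipschitz in $X$.

(i) If $\tau\ge1/4$, then $a_0=\zeta_0\ge0$. If $x_i\ge-1$, then $a_i\ge3/4$. Now apply Lemma \ref{field}(ii).

(ii) Here $a_0\le\zeta_0\le-2\ell$, so $\nu_0\le\sqrt{M+1}\,e^{-2\ell}\le e^{-\ell}$. Thus $\|F\|=\sqrt{1-\nu_0^2}/(1+16\ell\nu_0)\ge1/2$. The second bound follows from Lemma \ref{field}(iii), because $a_M\ge0$, $0\le F_i\le\nu_i$ and $-x_i\le2-a_i$.

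(iii) It suffices to treat the positive multiple $W=(\nu_1,\dots,\nu_M,1+16\ell\nu_0)$ of $(F,1)$. Suppose that $\ip{W}{X'-X}\ge0$.

\textbf{Case 1:} $\tau,\tau'\le1/4$. We have $\ip{W}{X'-X}=\ip{\nu}{\zeta'-\zeta}+\tau'-\tau$ and $\tau'-\tau=h-h'$. Substituting $\zeta=a+h\nu$ and $\zeta'=a'+h'\nu'$, and doing the same for $W'$, we obtain
\begin{align*}
\ip{W}{X'-X}&=\ip{\nu}{a'-a}-h'(1-\ip{\nu}{\nu'}),\\
\ip{W'}{X'-X}&=\ip{\nu'}{a'-a}+h(1-\ip{\nu}{\nu'}).
\end{align*}
The first line gives $\ip{\nu}{a'-a}\ge0$. Hence $\ip{\nu'}{a'-a}\ge0$, and the second line is non-negative.

\textbf{Case 2:} $\max\{\tau,\tau'\}>1/4$. Then $\tau'\ge\tau$. Indeed, this is clear if $\tau<1/4$, and otherwise it follows from $F(X)=0$ and $\ip{W}{X'-X}\ge0$. So $\tau'>1/4$, $F(X')=0$, and $\ip{W'}{X'-X}$ is a positive multiple of $\tau'-\tau\ge0$.
\end{proof}

\begin{example}\label{ex3}
Assume that $K=\lfloor G\sqrt{\kappa/\eps}/400\rfloor$ is at least $1$. Put
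\begin{align*}
r=100\ell G,\qquad \delta=30\eps/G\le1/12,\qquad \sigma=\delta r=3000\ell\eps .
\end{align*}
Since $r^2/\sigma\ge G^2/\eps$, we have
\begin{align}\label{K}
K\sqrt{\sigma/\kappa}\le r/400 .
\end{align}
Let $N=M(K+1)$. We name the coordinates of $u$ along $b_1,\dots,b_N$, in this order,
\begin{align*}
x_1,\xi_{11},\dots,\xi_{1K};\quad x_2,\xi_{21},\dots,\xi_{2K};\quad\dots;\quad x_M,\xi_{M1},\dots,\xi_{MK}.
\end{align*}
Let $b_{(i)}$ be the basis vector of the coordinate $x_i$, and write $\xi_{i0}=x_i/\sqrt K$ and $t=t(u)$. Define
\begin{align*}
Q(u)=\sum_{i=1}^M\sum_{j=1}^K(\xi_{ij}-\xi_{i,j-1})^2,\qquad
\A(u)=G\Big(b_0+\delta\sum_{i=1}^MF_i\Big(\frac xr,\frac t\sigma\Big)b_{(i)}\Big)\quad(u\in\CC),
\end{align*}
with $F$ from Lemma \ref{lift}. Then $0\le Q(u)\le4\|u\|^2$ and $G\le\|\A\|\le2G\le1$. The Lipschitz constant of $\A$ is at most $100\ell G\delta/\sigma=1$. Moreover,
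\begin{align*}
\ip{\A(u)}{u'-u}=G\sigma\Big(\Big\langle F,\frac{x'-x}r\Big\rangle+\frac{t'-t}\sigma\Big),
\end{align*}
so $\A$ is pseudo-monotone by Lemma \ref{lift}(iii). Hence the problem lies in $\mathcal P(\kappa,g)$.

Feasibility ties $x_i$ to the last coordinate of its block. Indeed, if $u\in\CC$, $t<\sigma/4$ and $\xi_{iK}=0$, then the Cauchy--Schwarz inequality, \eqref{in} and \eqref{K} give
\begin{align}\label{tie}
x_i^2=K(\xi_{i0}-\xi_{iK})^2\le K^2Q(u)\le8K^2\sigma/\kappa\le r^2 .
\end{align}

We check (a). Suppose that $\ip{b_j}{u}=0$ for all $j\ge l$. The form $Q$ couples only consecutive coordinates, so $\nabla Q(u)$ is a combination of $b_1,\dots,b_l$. Let $b_l$ belong to block $i$, so that $\xi_{iK}=0$. If $u\in\CC$, then either $t\ge\sigma/4$ or \eqref{tie} holds. In both cases $F_j=0$ for $j>i$, by Lemma \ref{lift}(i). So $\A(u)$ is a combination of $b_0,\dots,b_l$. All coefficients are determined by $u$ and $b_0,\dots,b_{l-1}$, and (a) follows.

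We check (b). Suppose that $u\in\CC$, $\xi_{MK}=0$ and $E(u)\le\eps$. Write $F=F(x/r,t/\sigma)$ and $\bar t=t(\bar u)\ge0$.

\textbf{Case 1:} $t\le\sigma/8$. By \eqref{tie} and Lemma \ref{lift}(ii), $\|F\|\ge1/2$ and $-\ip{F}{x}\le3/100$. Let $w$ be the vector in the span of $b_1,\dots,b_N$ with $Q(w)=0$ whose $x$-coordinates are $-F/(3\|F\|)$. Then $\|w\|=\sqrt2/3$, so $u'=-\frac12b_0+w$ is feasible by \eqref{floor}. Since $G\delta=30\eps$,
\begin{align*}
\ip{\A(u)}{u'-\bar u}\le-G\bar t+30\eps\Big(-\frac16+\frac3{100}+\eps\Big)<-2\eps ,
\end{align*}
which contradicts \eqref{test}.

\textbf{Case 2:} $t>\sigma/8$. Then $\bar t\ge\sigma/8-\eps\ge\sigma/10$. Put $\omega=\bar t+9K\sqrt{\bar t/\kappa}$. By \eqref{K},
\begin{align}\label{om}
\frac{\delta\omega}{\bar t}\le\delta+9\delta K\sqrt{\frac{10}{\kappa\sigma}}\le\frac1{12}+\frac{9\sqrt{10}}{400}\le\frac16 .
\end{align}
Form $u''$ from $\bar u$ by setting $t=0$ and replacing every $\xi_{ij}$ by $\xi_{i0}$, leaving all other components unchanged. By the Cauchy--Schwarz inequality, $\|u''-\bar u\|\le\bar t+K\sqrt{Q(\bar u)}$. Hence \eqref{in} gives
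\begin{align*}
\|u''-\bar u\|\le\omega\quad\text{and}\quad\|u''\|\le\tfrac34+\omega .
\end{align*}
Write $u''=-\frac12b_0+w$, where $\ip{b_0}{w}=0$ and $Q(w)=0$. If $\|w\|\le\sqrt5/4$, let $u'=u''$. Otherwise obtain $u'$ by rescaling $w$ to length $\sqrt5/4$. The function $\sqrt{1/4+s^2}$ equals $3/4$ at $s=\sqrt5/4$ and has slope at least $1/2$ from there on. Therefore $\|u'-u''\|\le2\omega$. By \eqref{floor}, $u'\in\CC$. Since $t(u')=0$, and $u''$ and $\bar u$ have the same $x$-coordinates, \eqref{om} gives
\begin{align*}
\ip{\A(u)}{u'-\bar u}+\eps\|u'-\bar u\|\le-G\bar t+2G\delta\omega+3\eps\omega\le-G\bar t+3G\delta\omega\le-\tfrac12G\bar t<0 .
\end{align*}
This again contradicts \eqref{test}. Thus $\mathcal N\ge M(K+1)$.
\end{example}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $\mathcal N\ge M(K+1)$, by Example \ref{ex2} if $K=0$ and by Example \ref{ex3} if $K\ge1$. Here
\begin{align*}
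M\ge\frac{10^{-8}}{3G^2\ell^4},\qquad K+1\ge\frac12\Big(1+\frac{G}{400}\sqrt{\frac\kappa\eps}\Big),\qquad g+\eps\le G\le360(g+\eps).
\end{align*}
This gives the second term of the bound. Example \ref{ex1} gives the first.
\end{proof}

\section{Conclusion}
We have shown that, up to logarithmic factors, a pseudo-monotone VIP with a smooth convex constraint has deterministic complexity $\eps^{-2}+\sqrt\kappa\,\eps^{-3/2}$, and that $\eps^{-1}+\sqrt{\kappa/\eps}$ calls suffice as soon as the cost operator has no zero in the feasible set. A single explicit moving ball method attains both rates without knowing which case holds.

Some questions remain open. When $\eps\ll g\ll1$ and $\kappa\ll1/\eps$, the upper bound contains the term $1/(g\eps)$, while the lower bound contains only $1/\eps+1/g^2$ in its place. The lower bound concerns deterministic methods and the natural residual, and we do not claim it for the gap function. Unlike the line search method of \cite{SC}, Algorithm 3.1 needs upper bounds for $L$ and $D$ and a Slater point. Its constants were chosen to simplify the proofs, and it has not been tested numerically.

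\end{document}
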